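# On Minty's Theorem for $H_{h,\eta}$-Monotone Operators with Skew Nondegenerate Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the range condition defining $H_{h,\eta}$-monotone operators follows from maximality of the graph. We work in a real Hilbert space of dimension at least two, with a continuous strongly $\eta$-monotone operator $h$. The kernel $\eta$ is assumed to be skew, to satisfy $\|\eta(x,y)\|\le L(y)\|x-y\|$ with $L$ bounded on bounded sets, and to be nondegenerate in the sense that $(x,y)\mapsto(\eta(x,y),y)$ is a homeomorphism. We prove that Minty's theorem holds if and only if $\eta(x,y)$ is a positive multiple of $g(x)-g(y)+B(g(x),g(y))$, where $g$ is a homeomorphism onto an open convex set and $B$ is a bounded skew bilinear operator. If, moreover, $\eta$ and $h$ are Lipschitz continuous, one can take $B=0$ and $g$ surjective, and the $H_{h,\eta}$-monotone operators are then exactly the compositions of maximal monotone operators with $g$. Neither Lipschitz assumption can be omitted.

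## 1. Introduction

Minty [1] proved that a monotone operator $M$ on a Hilbert space $H$ has no proper monotone extension if and only if $(I+\lambda M)(H)=H$ for all $\lambda>0$. Over the last three decades, many authors have replaced the difference $x-y$ in the definition of monotonicity by a kernel $\eta(x,y)$. Using the KKM technique, Ansari and Yao [2] solved variational-like inequalities for kernels that are, among other things, skew and affine in one variable. Ding and Luo [3] constructed $\eta$-proximal mappings under a diagonal quasiconcavity assumption. Taking the range condition as a definition, Huang and Fang [4] and Fang et al. [5] introduced maximal $\eta$-monotone and $(H,\eta)$-monotone operators. These support a large literature on resolvent methods; see the survey [6]. Liu et al. [7] studied strictly and strongly $H_{h,\eta}$-monotone operators. They showed that, for these operators, the condition $(h+\lambda M)(H)=H$ rules out proper strictly $\eta$-monotone extensions, and they applied the resolvents to a system of variational inclusions.

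The substantial half of Minty's theorem is the opposite implication, which makes the range condition verifiable. In [4, 5, 7] the range condition is assumed. This leads to the question: *for which kernels does maximality of the graph imply $(h+\lambda M)(H)=H$?*

We answer this question for the pairs $(\eta,h)$ described in the abstract, in every Hilbert space of dimension at least two and without any differentiability or convexity assumption. Minty's theorem holds exactly when a change of variable and a positive rescaling make $\eta$ affine in each argument (Theorem 4.3). In this sense affinity, long used as a sufficient condition, is also necessary. If $\eta$ and $h$ are Lipschitz continuous, as they are in the convergence theorems of [5, 7], the only such kernels are the positive multiples of $g(x)-g(y)$ (Theorem 4.4). In that case the theory either is the classical one in another variable or has no Minty theorem. Without the Lipschitz assumptions there are further kernels, such as $x-y+x\times y$ on $\mathbb R^3$.

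For the kernel $x-y$, Bauschke et al. [8] characterized resolvents relative to a general operator, and Lassonde [9] obtained a converse of Minty's theorem that characterizes monotone operators. Kernels $g(x)-g(y)$ occur in the theory of monotone pairs; see [10]. In CAT(0) spaces, Chaipunya [11] recently gave counterexamples to two versions of Minty's theorem and proved a third version under hypotheses that include convexity of half-spaces. We know of no earlier classification of the kernels. Our proof of sufficiency adapts the classical arguments of Minty [1] and of Debrunner and Flor [12]. The main work is the necessity, which uses the embedding theorem of Cantwell and Kay [13] and borrows from rigidity theory the duality between infinitesimal motions and stresses.

Section 2 contains definitions and auxiliary results. In Section 3 we show that a weak form of Minty's theorem produces a geometry of lines and half-spaces. In Section 4 we introduce coordinates in this geometry and prove the main theorems.

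## 2. Preliminaries and Lemmas

Throughout, $H$ is a real Hilbert space with $2\le\dim H\le\infty$, and an operator $M:H\to2^H$ is identified with its graph. We write $u\doteq v$ if $u=cv$ for some $c>0$, and we put $C(u,v)=\{\alpha u+\beta v:\alpha,\beta>0\}$.

**Definition 2.1.** Let $\eta:H\times H\to H$ and $h:H\to H$. A pair $(x,u)$ is *$\eta$-related* to a set $G\subset H\times H$ if $\langle u-v,\eta(x,y)\rangle\ge0$ for all $(y,v)\in G$. An operator $M$ is

1. *$\eta$-monotone* if each of its elements is $\eta$-related to $M$;
2. *strongly $\eta$-monotone* with constant $r>0$ if $\langle u-v,\eta(x,y)\rangle\ge r\|x-y\|^2$ for all $(x,u),(y,v)\in M$;
3. *graph-maximal* if it is $\eta$-monotone and has no proper $\eta$-monotone extension;
4. *$H_{h,\eta}$-monotone* if it is $\eta$-monotone and $(h+\lambda M)(H)=H$ for all $\lambda>0$.

**Definition 2.2.** The pair $(\eta,h)$ is *admissible* if

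- **(A1)** $\eta(x,y)=-\eta(y,x)$ for all $x,y\in H$;
- **(A2)** $(x,y)\mapsto(\eta(x,y),y)$ is a homeomorphism of $H\times H$ onto itself;
- **(A3)** $\|\eta(x,y)\|\le L(y)\|x-y\|$ for all $x,y\in H$, where $L$ is bounded on bounded sets;
- **(A4)** $h$ is continuous and strongly $\eta$-monotone with a constant $s>0$.

As is customary, $\eta$ is called *Lipschitz continuous* if $L$ can be chosen constant.

For an admissible pair, $\exp_y$ denotes the inverse of $\eta(\cdot,y)$. Thus $\exp_y(v)$ is jointly continuous and $\exp_y(0)=y$. For $x\ne y$ we put $\nu(x,y)=\eta(x,y)/\|\eta(x,y)\|$.

*Remark 2.3.* Condition (A2) holds if $\eta$ is continuous and $\eta(\cdot,y)$ is strongly monotone with a constant $c$ independent of $y$. Indeed, $\eta(\cdot,y)$ is then bijective by [1], and $\|\exp_y(v)-x\|\le c^{-1}\|v-\eta(x,y)\|$.

The next estimate is the usual one for resolvents; compare [5, 7].

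**Lemma 2.4.** *Let $(\eta,h)$ be admissible. If $\langle u-v,\eta(x,y)\rangle\ge0$, then*
$$\|x-y\|\le \frac{L(y)}{s}\,\|h(x)+u-h(y)-v\|.\tag{2.1}$$
*In particular, every $H_{h,\eta}$-monotone operator is graph-maximal.*

*Proof.* We have $s\|x-y\|^2\le\langle h(x)+u-h(y)-v,\eta(x,y)\rangle$, so (A3) gives (2.1). If $(x,u)$ is $\eta$-related to an $H_{h,\eta}$-monotone operator $M$, choose $(y,v)\in M$ with $h(y)+v=h(x)+u$. Then $(x,u)=(y,v)$. □

We need two results from the foundations of geometry. The symbol $]x,y[$ denotes the set of points strictly between $x$ and $y$.

**Lemma 2.5** (see [13]). *Let $X$ be a set with a family of linearly ordered subsets, called lines, such that*

1. *every line is order isomorphic to $\mathbb R$;*
2. *any two distinct points lie on exactly one line;*
3. *if $x,y,z$ are not collinear, $u\in\,]x,y[$ and $v\in\,]u,z[$, then $v\in\,]y,w[$ for some $w\in\,]x,z[$.*

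*Suppose that $X$ has dimension at least three, that is, any three points lie in a proper subset of $X$ which contains the line through any two of its points. Then there is a bijection of $X$ onto an algebraically open convex subset $\Omega$ of a real vector space which preserves betweenness and carries the lines onto the nonempty intersections of $\Omega$ with straight lines.*

**Lemma 2.6** (fundamental theorem of projective geometry; see [14]). *Let $E,F$ be real vector spaces with $\dim F\ge3$. A bijection between their sets of one-dimensional subspaces which carries two-dimensional subspaces onto two-dimensional subspaces is induced by a linear bijection $E\to F$.*

Neither lemma requires finite dimension.

## 3. The Properties of Kernels with the Extension Property

We say that an admissible pair has the *extension property* if, for every strongly $\eta$-monotone $G\subset H\times H$ and every $w\in H$, there is $x\in H$ such that
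$$\langle w-h(x)-v,\eta(x,y)\rangle\ge0,\quad\forall (y,v)\in G.\tag{3.1}$$
Our first result says that a half-space can then be described from any point of its boundary.

**Theorem 3.1.** *Let $(\eta,h)$ be admissible and have the extension property. Let $a\in H$, $n\ne0$ and*
$$f(y)=\langle n,\eta(y,a)\rangle.\tag{3.2}$$
*If $f(b)=0$, then there is $n'\ne0$ such that $\operatorname{sign}\langle n',\eta(y,b)\rangle=\operatorname{sign}f(y)$ for all $y\in H$.*

*Proof.* Put $O^-=\{f<0\}$, $O^+=\{f>0\}$ and $S=\{f\le0\}$. By (A2), every zero of $f$ lies in the closure of both $O^-$ and $O^+$. We claim that
$$0\notin\operatorname{conv}\eta(O^-,b).\tag{3.3}$$
Suppose that $\sum_{i=1}^N\alpha_i\eta(y_i,b)=0$ with $\alpha_i>0$ and $y_i\in O^-$. For $x,v\in H$, put $y_i'=y_i$ if $i\ge2$, and
$$y_1'=\exp_x\Big(\alpha_1^{-1}\Big(v-\sum_{i\ge2}\alpha_i\eta(y_i,x)\Big)\Big).$$
The point $y_1'$ depends continuously on $(x,v)$ and equals $y_1$ at $(b,0)$. Hence there are $r,C_0>0$ such that, whenever $\|x-b\|\le r$ and $\|v\|\le r$,
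$$y_i'\in O^-,\qquad\sum_i\alpha_i\eta(y_i',x)=v,\qquad\sum_i\alpha_i\langle h(y_i'),\eta(y_i',x)\rangle\le C_0.\tag{3.4}$$
Fix $z\in O^+$ with $L(b)\|h(z)-h(b)\|<sr$. For $\varepsilon>0$, the set
$$G_\varepsilon=\{(y,\varepsilon h(y)):y\in S\}\cup\{(a,tn+\varepsilon h(a)):t\ge0\}$$
is strongly $\eta$-monotone. So there is $x$ such that $(x,u)$, with $u=h(z)-h(x)$, is $\eta$-related to $G_\varepsilon$. Letting $t\to\infty$ shows that $x\in S$.

Since $(b,\varepsilon h(b))\in G_\varepsilon$, inequality (2.1) gives $\|x-b\|\le r$ for small $\varepsilon$. Applied to $(x,0)$ and $(z,0)$, it also gives
$$\|u\|\ge\mu:=sL(z)^{-1}\operatorname{dist}(z,S)>0.$$
Finally, $\langle u,\eta(y,x)\rangle\le\varepsilon\langle h(y),\eta(y,x)\rangle$ for all $y\in S$. Taking $v=ru/\|u\|$ in (3.4), we obtain $r\mu\le\langle u,v\rangle\le\varepsilon C_0$. This is false for small $\varepsilon$, which proves (3.3).

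The convex set in (3.3) is open. Hence there is a unit vector $n'$ with $\langle n',\eta(y,b)\rangle<0$ on $O^-$. Replacing $n$ by $-n$, we find a unit vector $n''$ with $\langle n'',\eta(y,b)\rangle>0$ on $O^+$. The corresponding weak inequalities hold on $\{f\le0\}$ and on $\{f\ge0\}$, respectively. Since $\eta(\cdot,b)$ is onto, no vector $v$ satisfies $\langle n',v\rangle>0>\langle n'',v\rangle$. Testing $v=n'-n''$ yields $n'=n''$, and the assertion follows. □

The zero sets of the functions (3.2) will be called *hyperplanes*, and the sets $\{f\le0\}$ *half-spaces*. For $a\ne b$, define the *line* $\ell(a,b)=\exp_a(\mathbb R\,\eta(b,a))$. Ordinary lines of a vector space will be called *straight lines*.

**Theorem 3.2.** *Let $(\eta,h)$ be admissible and have the extension property.*

(i) *Two distinct points lie on exactly one line. If $\|e\|=1$ and $\gamma(t)=\exp_a(te)$, then $\nu(\gamma(t),\gamma(t'))=e$ for $t>t'$. Thus the parameter $t$ orders each line, uniquely up to reversal, and defines segments $[x,y]$ and $]x,y[$.*

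(ii) *On a line, a function (3.2) either has constant sign (possibly zero), or has exactly one zero and changes sign there.*

(iii) *If $a\notin\ell(x,y)$, then $\eta(x,a)$ and $\eta(y,a)$ are linearly independent, and $\nu(\cdot,a)$ maps $]x,y[$ onto the set of unit vectors in $C(\eta(x,a),\eta(y,a))$.*

(iv) *Condition 3 of Lemma 2.5 holds.*

*Proof.* (i) By Theorem 3.1, every hyperplane through $a$ has the form $\{y:\langle n,\eta(y,a)\rangle=0\}$. Hence $\ell(a,b)$ is the intersection of all hyperplanes through $a$ and $b$, and so $\ell(a,b)=\ell(b,a)$. By definition, $\ell(a,c)=\ell(a,b)$ for $c\in\ell(a,b)\setminus\{a\}$. These two facts give $\ell(c,d)=\ell(a,b)$ and $\nu(d,c)=\pm\nu(b,a)$ for all distinct $c,d\in\ell(a,b)$. The function $\nu(\gamma(t),\gamma(t'))$ is continuous on the connected set $\{t>t'\}$ and equals $e$ when $t'=0$, so it is constant.

(ii) If $f(\gamma(t_0))=0$, then Theorem 3.1 and (i) show that $f(\gamma(t))$ has the sign of $(t-t_0)\langle n',e\rangle$. If there is no zero, the sign is constant by continuity.

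(iii) Independence follows from (i). By (ii), every half-space containing $x$ and $y$ contains $[x,y]$. By separation, for $p\in\,]x,y[$ the vector $\eta(p,a)$ lies in the closed convex cone generated by $\eta(x,a)$ and $\eta(y,a)$. It lies on neither boundary ray, since $a\notin\ell(p,x)=\ell(p,y)$. By continuity, all intermediate directions occur.

(iv) Since $\nu(u,y)=\nu(x,y)$, two applications of (iii) give $w\in\,]x,z[$ with $\nu(w,y)=\nu(v,y)$. Choose a function (3.2) with $f(x)=f(z)=0>f(y)$. By (ii), $f(u)<0$, $f(v)<0$ and $f(w)=0$. Applying (ii) on $\ell(y,w)$, we get $v\in\,]y,w[$. □

Let $x_1,x_2,x_3$ be noncollinear. We say that $p$ is *inside* this triple if
$$\sum_{i=1}^3\alpha_i\eta(x_i,p)=0\quad\text{for some }\alpha_1,\alpha_2,\alpha_3>0.\tag{3.5}$$
The vectors $\eta(x_i,p)$ are then pairwise independent, for otherwise all three would be parallel and the $x_i$ would be collinear. Hence $(\alpha_i)$ is unique up to a factor. By Theorem 3.2(iii), $p$ is inside the triple if and only if $p\in\,]x_1,y[$ for some $y\in\,]x_2,x_3[$.

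**Theorem 3.3.** *Let $(\eta,h)$ be admissible and have the extension property. Let $x_1,x_2,x_3$ be noncollinear and let (3.5) hold. If $u_1,u_2,u_3\in H$ satisfy $\langle u_i-u_j,\eta(x_i,x_j)\rangle=0$ for all $i,j$, then*
$$\sum_i\alpha_i\langle u_i,\eta(x_i,p)\rangle=0.\tag{3.6}$$
*Consequently, there are real numbers $\omega_{ij}=\omega_{ji}$ such that*
$$\alpha_i\eta(x_i,p)=\sum_{j\ne i}\omega_{ij}\,\nu(x_i,x_j),\quad i=1,2,3.\tag{3.7}$$

*Proof.* The set
$$\Delta=\{\exp_{x_1}(t\eta(y,x_1)):t\in[0,1],\ y\in[x_2,x_3]\}$$
is compact and contains $p$. By Theorem 3.2, each half-space containing $x_1,x_2,x_3$ contains $\Delta$, and $0\in\operatorname{conv}\{\eta(x_i,z):i=1,2,3\}$ for every $z\in\Delta$.

Put $N_i=\{n:\langle n,\eta(x_j,x_i)\rangle\le0\text{ for all }j\}$. For $\varepsilon>0$, the set
$$\{(x_i,\ \varepsilon u_i+\varepsilon^2h(x_i)+n):n\in N_i,\ i=1,2,3\}$$
is strongly $\eta$-monotone. Let $z_\varepsilon$ solve (3.1) for this set and $w=h(p)$. Since $N_i$ is a cone, $\langle n,\eta(z_\varepsilon,x_i)\rangle\le0$ for all $n\in N_i$.

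For $i=1$, this inequality and Theorem 3.2(iii) place $z_\varepsilon$ on the closed half-line from $x_1$ through some $y\in[x_2,x_3]$. For $i=2$, take $n$ with $\langle n,\eta(x_3,x_2)\rangle=0>\langle n,\eta(x_1,x_2)\rangle$. Theorem 3.2(ii) then gives $z_\varepsilon\in[x_1,y]\subset\Delta$. Choose $\alpha_i^\varepsilon\ge0$ with sum $1$ such that $\sum_i\alpha_i^\varepsilon\eta(x_i,z_\varepsilon)=0$.

Taking $n=0$ in (3.1), we have
$$\langle h(p)-h(z_\varepsilon),\eta(x_i,z_\varepsilon)\rangle\le\varepsilon\langle u_i+\varepsilon h(x_i),\eta(x_i,z_\varepsilon)\rangle.\tag{3.8}$$
Along a sequence $\varepsilon\to0$, we have $z_\varepsilon\to z$ and $\alpha^\varepsilon\to\alpha^0$. By (3.8), the inequality $\langle h(p)-h(z),\eta(y,z)\rangle\le0$ holds for $y=x_1,x_2,x_3$, and hence for $y=p$. Thus $z=p$ by (A4), and $\alpha^0$ is a positive multiple of $\alpha$.

Multiply (3.8) by $\alpha_i^\varepsilon/\varepsilon$, sum over $i$ and pass to the limit. This shows that the left side of (3.6) is nonnegative. Replacing $u_i$ by $-u_i$ gives equality.

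As a linear functional on $H^3$, the left side of (3.6) therefore vanishes on the common kernel of the three functionals $\langle u_i-u_j,\nu(x_i,x_j)\rangle$, $i<j$. So it is a linear combination of them, which is (3.7). □

The following example shows that Minty's theorem can fail for smooth kernels arbitrarily close to $x-y$.

*Example 3.4.* Let $e_1,e_2$ be orthonormal, $0<\varepsilon<1$, $h=I$ and
$$\eta(x,y)=x-y+\varepsilon\sin(\langle x-y,e_1\rangle)\,e_2.$$
The kernel is Lipschitz continuous, and the pair is admissible by Remark 2.3. Define $M$ on the domain $\pi\mathbb Ze_1$ by
$$M(j\pi e_1)=\{u:|\langle u,e_1\rangle-j|\le\tfrac12\}.$$
Since $\eta(x,y)=x-y$ on this domain, $M$ is $\eta$-monotone. If $(x,u)$ is $\eta$-related to $M$, then $\eta(x,0)$ and $\eta(x,\pi e_1)$ belong to $\mathbb Re_1$. This forces $x=j\pi e_1$ for some $j$, and comparison with $M((j\pm1)\pi e_1)$ gives $u\in M(x)$. Hence $M$ is graph-maximal, but $e_1\notin(I+M)(H)$.

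## 4. A Characterization of the Kernels Satisfying Minty's Theorem

We call $\eta$ *affinizable* if there exist a homeomorphism $g$ of $H$ onto an open convex set $\Omega\subset H$, with $g(0)=0$, and a bounded bilinear operator $B:H\times H\to H$, with $B(p,q)=-B(q,p)$, such that
$$\eta(x,y)\doteq g(x)-g(y)+B(g(x),g(y)),\quad\forall x,y\in H.\tag{4.1}$$
The positive factor may depend on $(x,y)$. We first derive (4.1) from the extension property, treating the plane separately.

**Lemma 4.1.** *Let $\dim H=2$. If $(\eta,h)$ is admissible and has the extension property, then $\eta$ is affinizable with $B=0$.*

*Proof.* Call a continuous map $g$ on a nonempty open set a *chart* if $g(x)-g(y)\doteq\eta(x,y)$ on that set. Two charts on the same set differ by a unique map $p\mapsto cp+v$ with $c>0$. Indeed, after composing with such a map they agree at two points $a,b$. For $x$ outside the nowhere dense set $\ell(a,b)$, the value $g(x)$ is then determined as the intersection of $g(a)+\mathbb R\eta(x,a)$ and $g(b)+\mathbb R\eta(x,b)$.

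We construct a chart near a given point $p_0$. Take pairwise independent $v_1,v_2,v_3$ with sum $0$, and put $x_i=\exp_{p_0}(v_i)$. These points are noncollinear by Theorem 3.2(iii), and the set $U$ of points inside them is an open neighborhood of $p_0$. Choose a nondegenerate triangle $q_1q_2q_3$ with $q_i-q_j\in\mathbb R\eta(x_i,x_j)$.

For $p\in U$, *the three straight lines $q_i+\mathbb R\eta(x_i,p)$ are concurrent*. To see this, let $g(p)$ be the intersection of the last two, let $R$ be the rotation through $\pi/2$, and apply (3.6) to $u_i=R(q_i-g(p))$. Two terms vanish, and so does the remaining one.

The map $g$ is continuous. Also $g(p)\ne q_i$, because $p$ lies on no line $\ell(x_i,x_j)$. Hence $g(p)$ determines the three lines $\ell(x_i,p)$, and $g$ is injective.

We claim that $g(p)-g(p')\in\mathbb R\eta(p,p')$ for distinct $p,p'\in U$. This is clear if some $x_i$ lies on $\ell(p,p')$. Otherwise, after renumbering, $\eta(p',p)\in C(\eta(x_2,p),\eta(x_3,p))$. The half-line from $p$ through $p'$ then meets $]x_2,x_3[$ at a point $y$. Both $p$ and $p'$ lie strictly on the same side of $\ell(x_2,x_3)$ as $x_1$, so $p'\in\,]p,y[$. Thus $p'$ is inside $p,x_2,x_3$. The concurrence for this triple and the points $g(p),q_2,q_3$ proves the claim.

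The set of pairs of distinct points of a disc is connected. Therefore $g$ or $-g$ is a chart on a disc about $p_0$.

By this local existence and the uniqueness above, the germs of charts form a covering space of $H$. Since $H$ is simply connected, there is a map $g:H\to H$ which is locally a chart, and we may assume $g(0)=0$. Subdividing $[x,y]$ and using Theorem 3.2(i), we obtain $g(x)-g(y)\doteq\eta(x,y)$ for all $x,y$. By invariance of domain, $g$ is a homeomorphism onto an open set. This set is convex, because $g([x,y])$ is a connected subset of a straight line. □

**Lemma 4.2.** *Let $\dim H\ge3$. If $(\eta,h)$ is admissible and has the extension property, then $\eta$ is affinizable.*

*Proof.* *Step 1: coordinates.* Any three points lie in a hyperplane. By Theorem 3.2, Lemma 2.5 therefore gives a bijection $g$ of $H$ onto an algebraically open convex subset $\Omega$ of a real vector space $E$. We may assume $g(0)=0$.

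For fixed $x$, the rule $\mathbb R_+(g(y)-g(x))\mapsto\mathbb R_+\eta(y,x)$ is a bijection from the rays of $E$ to the rays of $H$ which preserves opposite rays. By Theorem 3.2(iii), it maps the open cone spanned by two independent rays onto the open cone spanned by their images. By Lemma 2.6, it is induced up to signs by a linear bijection $A_x:E\to H$. Preservation of these cones forces the sign to be constant, so we may assume
$$A_x(g(y)-g(x))\doteq\eta(y,x),\quad\forall x,y\in H.\tag{4.2}$$
We identify $E$ with $H$ by means of $A_0$. No continuity is known yet.

*Step 2: normalization.* For $x\ne y$, put
$$a(x,y)=\|A_x(g(y)-g(x))\|,\qquad c(x,y)=a(x,y)/a(y,x).$$
Let $x_1,x_2,x_3$ be noncollinear, and let $g(p)$ be the centroid of the points $g(x_i)$. By (4.2) at $p$, the point $p$ is inside the triple. By (4.2) at $x_i$,
$$\eta(x_i,p)\doteq\sum_{j\ne i}a(x_i,x_j)\,\nu(x_i,x_j).$$
Comparison with (3.7) gives $\omega_{ij}=\mu_i\,a(x_i,x_j)$ with $\mu_i>0$. Since $\omega_{ij}=\omega_{ji}$, we have $c(x_i,x_j)=\mu_j/\mu_i$, and hence
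$$c(x_1,x_2)\,c(x_2,x_3)=c(x_1,x_3).\tag{4.3}$$
This identity also holds for distinct collinear points: for $z$ off their line, $c(x_i,x_j)=c(x_i,z)/c(x_j,z)$.

Replace $A_x$ by $A_x/c(x,0)$ for $x\ne0$. By (4.3), we now have $c\equiv1$. Hence the function $k(g(y),g(x))=A_x(g(y)-g(x))$ is skew on $\Omega\times\Omega$. It is affine in its first argument, and therefore in both. Since $k(p,0)=p$, it extends to a skew bilinear map on $V=\mathbb R\times H$ of the form
$$K((t,p),(t',q))=t'p-tq+B(p,q),\tag{4.4}$$
where $\Omega$ is identified with $\{1\}\times\Omega$. With $\hat x=(1,g(x))$, we have $K(\hat x,\hat y)\doteq\eta(x,y)$. The map $K(\cdot,\hat x):V\to H$ is onto and has kernel $\mathbb R\hat x$.

*Step 3: a norm for which $K$ is bounded.* The cone $\Gamma=\{t\hat x:t>0,\ x\in H\}$ is algebraically open in $V$. If $a\ne b$ and $n\perp\eta(a,b)$, then
$$\langle n,K(\cdot,\hat b)\rangle=\langle n',K(\cdot,\hat a)\rangle\quad\text{for some }n'\in H.\tag{4.5}$$
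Indeed, for $n\neq0$, Theorem 3.1 gives $n'$ for which the two functionals have the same sign on $\Gamma$. Both vanish at $\hat a\in\Gamma$, so they have the same sign on $V$ and are proportional.

Fix $a\ne0$, put $e=\nu(a,0)$, and let $\hat0=(1,0)$. The map
$$v\mapsto\big(\langle e,K(v,\hat a)\rangle,\ K(v,\hat0)\big)$$
is a linear bijection of $V$ onto $\mathbb R\times H$. Let $|\cdot|$ be the Hilbert norm on $V$ which makes it an isometry. By the choice of the norm and (4.5), all functionals $\langle n,K(\cdot,\hat0)\rangle$ and $\langle n,K(\cdot,\hat a)\rangle$ are continuous.

If $b\notin\ell(0,a)$, then $\eta(b,0)^\perp+\eta(b,a)^\perp=H$. So (4.5) shows that all functionals $\langle n,K(\cdot,\hat b)\rangle$ are continuous too. These vectors $\hat b$ span $V$. By the closed graph theorem, each $K(\cdot,v)$ is bounded. By skewness and the uniform boundedness principle, $K$ is bounded for $|\cdot|$.

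*Step 4: topology.* We show that the injection $\xi(x)=\hat x/|\hat x|$ of $H$ into the unit sphere of $V$ is continuous and open. Fix any $a\in H$, and let $T:H\to\hat a^\perp$ be the bounded inverse of the restriction of $K(\cdot,\hat a)$. For $x=\exp_a(re)$ with $r>0$ and $\|e\|=1$, there is a unique real number $\tau=\tau(r,e)$ such that $\hat x\doteq\tau\hat a+Te$.

If $b\notin\ell(a,x)$, then $\tau K(\hat a,\hat b)+K(Te,\hat b)$ is parallel to $\nu(x,b)$, whereas $K(\hat a,\hat b)$ is not. Projecting onto $\nu(x,b)^\perp$ and solving for $\tau$, we see that $\tau$ is continuous. It is injective in $r$, and hence strictly monotone in $r$. By the intermediate value theorem, $(r,e)\mapsto(\tau(r,e),e)$ is an open map. Thus $\xi$ is continuous and open on $H\setminus\{a\}$, and therefore on $H$, since $a$ is arbitrary.

Consequently $\Gamma$ is open for $|\cdot|$. The functional $(t,p)\mapsto t$ is positive on $\Gamma$, so it is continuous. The map $(t,p)\mapsto p=K((t,p),\hat0)$ is continuous as well. By the open mapping theorem, $|\cdot|$ is equivalent to the product norm of $\mathbb R\times H$. It follows that $B$ is bounded, $\Omega$ is open and $g$ is a homeomorphism. □

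We can now prove the characterization.

**Theorem 4.3.** *Let $H$ be a real Hilbert space with $\dim H\ge2$, and let $(\eta,h)$ be admissible. The following are equivalent.*

(a) *Every graph-maximal $\eta$-monotone operator is $H_{h,\eta}$-monotone.*

(b) *Every strongly $\eta$-monotone operator has an $H_{h,\eta}$-monotone extension.*

(c) *The pair $(\eta,h)$ has the extension property.*

(d) *The kernel $\eta$ is affinizable.*

*Proof.* Zorn's lemma gives (a)⇒(b). For (b)⇒(c), solve $w\in h(x)+M(x)$ for an $H_{h,\eta}$-monotone extension $M$ of $G$. Lemmas 4.1 and 4.2 give (c)⇒(d).

Assume (d), and let $M$ be graph-maximal. Since $\lambda M$ is also graph-maximal, it suffices to prove that the nonempty set $(h+M)(H)$ is closed and open.

*The range is closed.* Let $(x_j,u_j)\in M$ and $h(x_j)+u_j\to w$. By (2.1), the sequence $(x_j)$ is bounded. By (2.1) and (A3), it is then a Cauchy sequence, with a limit $x$. The pair $(x,w-h(x))$ is $\eta$-related to $M$, and so belongs to $M$.

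*The range is open.* Put $k(p,q)=p-q+B(p,q)$ and $D_p=I+B(\cdot,p)$, so that $k(p,q)=D_p(p-q)$. By (4.1) and (A2), $D_p$ is a bounded bijection for each $p\in\Omega$. The set $\widetilde M=\{(g(x),u):(x,u)\in M\}$ is maximal among the $k$-monotone subsets of $\Omega\times H$.

Let $(x_0,u_0)\in M$, $w_0=h(x_0)+u_0$ and $q_0=g(x_0)$. Choose a closed ball $Q\subset\Omega$ about $q_0$ on which $h\circ g^{-1}$ is bounded. Let $w$ be so close to $w_0$ that
$$\|x-x_0\|\le s^{-1}L(x_0)\|w-w_0\|\ \Longrightarrow\ g(x)\in Q,\tag{4.6}$$
and put $F=w-h\circ g^{-1}$.

Let $\Phi=\{(q_i,u_i):0\le i\le m\}$ be a finite subset of $\widetilde M$ containing $(q_0,u_0)$. For a convex combination $p=\sum_it_iq_i$, we have
$$\sum_it_i\langle F(p)-u_i,k(p,q_i)\rangle=\frac12\sum_{i,j}t_it_j\langle u_i-u_j,k(q_i,q_j)\rangle\ge0.$$
The KKM lemma on the simplex of coefficients therefore gives $p_\Phi\in\Omega$ with $\langle F(p_\Phi)-u_i,k(p_\Phi,q_i)\rangle\ge0$ for all $i$. By (2.1) and (4.6), $p_\Phi\in Q$. Hence the vectors $\zeta_\Phi=D_{p_\Phi}^*F(p_\Phi)$ are bounded.

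Order the sets $\Phi$ by inclusion. Along a subnet, $p_\Phi\rightharpoonup p\in Q$, $\zeta_\Phi\rightharpoonup D_p^*\bar u$ for some $\bar u\in H$, and $\langle\zeta_\Phi,p_\Phi-p\rangle\to\theta\in\mathbb R$. For every $q\in\Omega$, we then have $k(p_\Phi,q)\rightharpoonup k(p,q)$ and
$$\langle F(p_\Phi),k(p_\Phi,q)\rangle=\langle\zeta_\Phi,p_\Phi-q\rangle\to\theta+\langle\bar u,k(p,q)\rangle.$$
The choice of $p_\Phi$ and the $k$-monotonicity of $-F$ give, respectively,
$$\theta+\langle\bar u-u,k(p,q)\rangle\ge0,\quad\forall(q,u)\in\widetilde M,\tag{4.7}$$
$$\theta+\langle\bar u-F(q),k(p,q)\rangle\le0,\quad\forall q\in\Omega.\tag{4.8}$$
Taking $q=p$ in (4.8) gives $\theta\le0$. By (4.7) and maximality, $(p,\bar u)\in\widetilde M$. Substituting this pair in (4.7) gives $\theta=0$.

Now put $q=p-tv$ in (4.8), divide by $t$ and let $t\downarrow0$. We obtain $\langle\bar u-F(p),D_pv\rangle\le0$ for all $v\in H$. Thus $\bar u=F(p)$, that is, $w\in(h+M)(g^{-1}(p))$. □

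Under the Lipschitz assumptions used in resolvent algorithms, the bilinear term disappears.

**Theorem 4.4.** *Let $H$ be a real Hilbert space with $\dim H\ge2$, let $(\eta,h)$ be admissible, and let $\eta$ and $h$ be Lipschitz continuous. Then conditions* (a)–(d) *of Theorem 4.3 hold if and only if there is a homeomorphism $g$ of $H$ onto $H$ such that*
$$\eta(x,y)\doteq g(x)-g(y),\quad\forall x,y\in H.\tag{4.9}$$
*In that case, $M$ is $H_{h,\eta}$-monotone if and only if $M=A\circ g$ for a maximal monotone operator $A$.*

*Proof.* Clearly (4.9) implies (d). Conversely, take any representation (4.1), define $K$ by (4.4), and write $\hat x=(1,g(x))$. Let $L_\eta,L_h$ be the Lipschitz constants, and put $\delta=s/(L_\eta L_h)$. By (A4),
$$\langle h(x)-h(y),\nu(x,y)\rangle\ge\delta\|h(x)-h(y)\|,\quad x\ne y.\tag{4.10}$$

Let $W\subset H$ be a two-dimensional subspace. The set $\Gamma_W=\{t(1,p):t>0,\ p\in\Omega\cap W\}$ is an open convex cone, properly contained in $\mathbb R\times W$. Let $z\ne0$ be a boundary point at which $\Gamma_W$ has a unique supporting plane $Z$. Such points are dense in the boundary. We claim that
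$$K(z,v)=0,\quad\forall v\in Z.\tag{4.11}$$

Suppose that $K(z,v)\ne0$ for some $v\in Z$. The set $\Gamma_W+\mathbb Rz$ is an open half-space bounded by $Z$, and $K(z,z)=0$. So both $K(z,v)$ and $-K(z,v)$ lie in the closure of $K(z,\Gamma_W)$. Hence there are $\hat y,\hat y'\in\Gamma_W$ for which $K(z,\hat y)$ and $K(z,\hat y')$ are nonzero and their unit vectors $d,d'$ satisfy $\|d+d'\|<2\delta$.

For $t>0$, define $x_t$ by $\hat x_t\doteq z+t\hat y\in\Gamma_W$. Then $\nu(x_t,y)=d$, and $\nu(x_t,y')\to d'$ as $t\downarrow0$. Write $x_t=\exp_y(r_td)$. If $r_t$ were bounded along a sequence $t\downarrow0$, a subsequence of $x_t$ would converge, and this would give $z\in\Gamma_W$. So $r_t\to\infty$, and (A3) and (2.1) give $\|h(x_t)\|\to\infty$.

Add the inequalities (4.10) for $(x_t,y)$ and $(x_t,y')$, divide by $\|h(x_t)\|$ and let $t\downarrow0$. We get $\|d+d'\|\ge2\delta$. This contradiction proves (4.11).

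Complete $z$ to a basis $z,v,v'$ of $\mathbb R\times W$ with $v\in Z$. By (4.11), the values of $K$ on $(\mathbb R\times W)^2$ lie in the span of the two vectors $K(z,v')$ and $K(v,v')$. They include every $p=K((0,p),(1,0))\in W$. Hence this span is $W$, and $B(W,W)\subset W$.

A skew bilinear map $W\times W\to W$ has the form $\psi_W(q)p-\psi_W(p)q$ for a unique linear functional $\psi_W$ on $W$. For fixed $q\ne0$, the operator induced by $B(\cdot,q)$ on $H/\mathbb Rq$ has every nonzero vector as an eigenvector, and so it is scalar. Thus $\psi_W(q)$ does not depend on the subspace $W\ni q$. We obtain a linear functional $\psi$ on $H$, with $\|\psi\|\le\|B\|$, such that
$$p-q+B(p,q)=(1+\psi(q))\,p-(1+\psi(p))\,q.\tag{4.12}$$
If $1+\psi(g(y))=0$, all values of $\eta(\cdot,y)$ would be parallel, contrary to (A2). Hence $1+\psi>0$ on $\Omega$. The map $p\mapsto p/(1+\psi(p))$ is a homeomorphism of $\Omega$ onto an open convex set. By (4.12), composing $g$ with this map gives a representation (4.1) with $B=0$.

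Suppose that $\Omega\ne H$ in this new representation. For some $W$, the set $\Omega\cap W$ then has a boundary point $p$ with a unique supporting straight line, of direction $v\ne0$. Apply (4.11) to the new representation and $z=(1,p)$. It gives $0=K((1,p),(0,v))=-v$, a contradiction. Thus $\Omega=H$, and (4.9) holds.

Finally, by Lemma 2.4 and Theorem 4.3, the $H_{h,\eta}$-monotone operators are the graph-maximal ones. By (4.9), $M$ is graph-maximal exactly when $M\circ g^{-1}$ is maximal monotone. □

The next corollary concerns the strongly $\eta$-monotone operators of [7], where the single-valued operator in the resolvent need only be $\eta$-monotone.

**Corollary 4.5.** *Let $\dim H\ge2$ and let $(\eta,h)$ be admissible.*

(i) *If $\eta$ is affinizable, then every graph-maximal operator which is strongly $\eta$-monotone is $H_{h_1,\eta}$-monotone for every continuous $\eta$-monotone $h_1:H\to H$, including $h_1=0$.*

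(ii) *If $\eta$ is not affinizable, then some strongly $\eta$-monotone operator has no $H_{h,\eta}$-monotone extension. If $\dim H<\infty$, its graph can be chosen finite.*

*Proof.* (i) Let $M$ be such an operator and let $\lambda>0$. The operator $P=h_1+\lambda M$ is strongly $\eta$-monotone with some constant $r$, so its range is closed, as in the proof of Theorem 4.3. Let $w_0\in P(x_0)$ and $w\in H$. For $\varepsilon>0$ the pair $(\eta,h_1+\varepsilon h)$ is admissible. Theorem 4.3 gives $x_\varepsilon$ with $w-\varepsilon h(x_\varepsilon)\in P(x_\varepsilon)$, and
$$\|x_\varepsilon-x_0\|\le r^{-1}L(x_0)\|w-w_0-\varepsilon h(x_0)\|.$$
If $w$ is close to $w_0$, then $h(x_\varepsilon)$ stays bounded as $\varepsilon\downarrow0$, and so $w$ lies in the closed set $P(H)$. Hence $P(H)$ is also open, and $P(H)=H$.

(ii) By Theorem 4.3, (3.1) has no solution for some strongly $\eta$-monotone $G$ and some $w$. This $G$ has no $H_{h,\eta}$-monotone extension. By (2.1), each single inequality in (3.1) defines a closed bounded set of points $x$. In finite dimension, finitely many of these sets already have empty intersection. □

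The last example shows that the bilinear term in Theorem 4.3 really occurs, and that Theorem 4.4 needs both Lipschitz assumptions.

*Example 4.6.* Let $H=\mathbb R^3$ and $\eta(x,y)=x-y+x\times y$. Then
$$\langle\eta(x,y)-\eta(z,y),x-z\rangle=\|x-z\|^2,\qquad\|\eta(x,y)\|\le\sqrt{1+\|y\|^2}\,\|x-y\|.$$
So $(\eta,I)$ is admissible, and Minty's theorem holds for it by Theorem 4.3. The vectors $\eta(e_1,0)=e_1$, $\eta(e_2,0)=e_2$ and $\eta(e_1,e_2)=e_1-e_2+e_3$ are linearly independent. Hence (4.9) fails for every $g$, although $h=I$ is Lipschitz continuous.

Now put $\eta_1(x,y)=\|x-y\|\,\nu(x,y)$ for $x\neq y$, $\eta_1(x,x)=0$ and $h_1(x)=(1+\|x\|^2)x$. The kernel $\eta_1$ is skew and Lipschitz continuous. It satisfies (A2), since the inverse of $\eta_1(\cdot,y)$ sends $v\neq0$ to $y+\|v\|D_y^{-1}v/\|D_y^{-1}v\|$, where $D_yv=v+v\times y$. Moreover,
$$\langle h_1(x)-h_1(y),\eta(x,y)\rangle=\langle h_1(x)-h_1(y),x-y\rangle\ge\big(1+\tfrac12\|y\|^2\big)\|x-y\|^2\ge\|\eta(x,y)\|\,\|x-y\|.$$
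Thus $h_1$ is strongly $\eta_1$-monotone. The admissible pair $(\eta_1,h_1)$ satisfies Minty's theorem and has a Lipschitz continuous kernel, but (4.9) again fails.

*Remark 4.7.* Condition (d) does not involve $h$, so among admissible pairs the validity of Minty's theorem depends on the kernel alone. Theorem 4.3 and Corollary 4.5 show when the range conditions assumed in [4, 5, 7] can be deduced from maximality. Kernels that violate (A1) or (A2) are not classified here.
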